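# Optimal Replication-proof Bandit Algorithms and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit game of Shin, Lee and Ok, in which agents register arms, are paid when these arms are pulled, and may register copies. Their algorithm RH-UCB makes copying unprofitable. It also tolerates agents who copy anyway, provided that a fraction $c$ of each agent's entries are its best arm. Its regret is $O(\sqrt T\ln T)$ on each instance and $O(nc^{-1/2}T^{3/4}\ln T)$ in the worst case, with $n$ agents. We give one replication-proof algorithm that lowers these bounds to $O(\ln T)$ and $O(\sqrt{nT/c})$, for any number of copies. Both rates are optimal. We also show that robustness has a price even when nobody copies. Among replication-proof algorithms with subpolynomial regret on every instance of the above kind, the optimal equilibrium regret is asymptotically exactly $1/c$ times the Lai–Robbins regret.

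## 1 Introduction

A platform that explores its content with a multi-armed bandit (MAB) algorithm gives some traffic to every item. A provider can therefore gain traffic by uploading one item many times. Shin, Lee and Ok [1] formalized this problem and proposed two *replication-proof* algorithms, under which copying does not pay.

The first, H-UCB, has logarithmic regret when all agents are rational. The second, RH-UCB, also handles *replicators*, who copy against their own interest, but its regret bound is polynomial in the horizon $T$. They ask whether that bound is tight, and they ask for a lower bound for uniformly good replication-proof algorithms [1, Appendix A].

We answer both questions. Our contributions are the following.

- **(a)** We prove that a replication-proof algorithm with regret $T^{\alpha+o(1)}$ against replicators, and subpolynomial regret at equilibrium, pays at least $\max\{1,(1-\alpha)/c\}$ times the Lai–Robbins regret at equilibrium. Slotted KL-UCB attains this constant.
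- **(b)** We propose Hierarchical Credit Greedy (HCG). It is replication-proof, and it has logarithmic problem-dependent regret and $O(\sqrt{nT/c})$ problem-independent regret at the same time. Neither bound depends on the number of copies. The coefficient of $\ln T$ and the worst-case rate are optimal up to universal constants.
- **(c)** We determine the worst-case trade-off. The optimal product of the equilibrium regret and the regret against replicators is of order $nT/c$.
- **(d)** Without knowledge of $c$ or $T$, we obtain regret $O(\varphi(T)\ln T)$ for any $\varphi\to\infty$, and show that $O(\ln T)$ is impossible.

The table compares the bounds. The gaps $g_i$ and the Lai–Robbins constant $C_{\rm LR}$ are defined in Section 2.

| Regret | RH-UCB [1] | This paper |
|---|---|---|
| With replicators, problem-dependent | $O(\sqrt T\ln T)$ | $O\big(c^{-1}\sum_i g_i^{-1}\ln T\big)$ (HCG) |
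| With replicators, problem-independent | $O(nc^{-1/2}T^{3/4}\ln T)$ | $O(\sqrt{nT/c})$ (HCG) |
| At equilibrium | $O(\sqrt T\ln T)$ | $(c^{-1}+o(1))\,C_{\rm LR}\ln T$ (Slotted KL-UCB) |

Section 2 sets up the model. Section 3 defines the solution concepts and gives the negative results, and Section 4 gives the algorithms. Proofs are in Appendices B and C, and the prior-free algorithm is in Appendix D.

### 1.1 Related Work

The closest work is [1], from which we take the model and the two-phase design that selects an agent and then an arm. Shin, Esmaeili and Hajiaghayi [2] treat agents who know only a prior over their arms. Their regret bound matches that of [1]. Esmaeili, Shin and Slivkins [3] study monotone bandit algorithms for agents who control their own performance.

A second line of work considers one pool of arms, a fraction $p$ of which are optimal, with no incentives. For minimal gap $\Delta$, de Heide et al. [4] prove an upper bound $O(\ln T\ln(1/\Delta)/(p\Delta))$ and a lower bound $\Omega(\ln T/(p\Delta))$. Both of our algorithms use their idea that many optimal arms can share one confidence requirement. Ji et al. [7] prove that the minimax regret is $\Theta(\sqrt{T/p})$ for $p\le1/2$. With $p=c/n$, these results are the natural benchmarks for ours. HCG matches the second. It improves on the first by removing the factor $\ln(1/\Delta)$ and charging each agent according to its own gap.

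The cost of not knowing $p$ is studied in [4, 5, 6]. There the learner cannot tell an easy instance from a hard one. Our price has a different cause: the principal sees that each agent has registered a single arm, and must explore more only to preserve incentives. Selecting among agents also resembles corralling, where the UCB-based method of Arora et al. [8] has a $\ln^2T$ bound.

Several ingredients are borrowed. Adding a pseudo-reward to an empirical mean gives a regularized greedy rule; see Zhou et al. [9]. Bonuses that change from order $k^{-1/2}$ to order $k^{-1}$ in the number of pulls $k$ are used by Simchi-Levi et al. [10]. Our pruning step is modeled on the Benjamini–Hochberg procedure [11]. The KL-UCB index and its single-arm analysis follow [12] and [13, Chapter 10], and the change of measure follows [14, 15].

## 2 System model

Each agent $i\in[n]$ owns a finite set $\mathcal O_i$ of *original* arms. Arm $a$ has Bernoulli rewards with mean $\mu(a)$. Before play, the agent registers a *strategy* $\mathcal S_i$, which is a nonempty finite list of copies of its original arms.

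The principal sees only the lengths of the lists. Unordered registrations correspond to a principal who first shuffles each list. In round $t\le T$, the principal pulls an entry $A_t$ and observes a fresh reward $Y_t$ with mean $\mu(A_t)$. Its algorithm may be randomized and may depend on $T$. An *instance* consists of the original arms and the registered lists.

### 2.1 Strategic Agent

The utility of agent $i$ is
$$u_i(\mathcal S_i,\mathcal S_{-i})=\mathbb E\Big[\sum_{t=1}^T Y_t\,\mathbf 1\{A_t\in\mathcal S_i\}\Big].$$

**Definition 1 (Dominant strategy).** A strategy $\mathcal S_i$ is dominant if it maximizes $u_i(\cdot,\mathcal S_{-i})$ for every $\mathcal S_{-i}$.

As in [1], a strategic agent knows its best original arm, whose mean we denote by $\mu_i^\star$. An agent is *truthful* if it registers one copy of a best arm and nothing else. An instance is truthful if all agents are.

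### 2.2 Principal's objective

Let $\mu^\star=\max_i\mu_i^\star$ and $\Delta_i=\mu^\star-\mu_i^\star$. Agent $i$ is *optimal* if $\Delta_i=0$.

**Definition 2 (Regret).** $\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T(\mu^\star-\mu(A_t))$.

Let $\delta_i$ be the smallest positive value of $\mu_i^\star-\mu(a)$ over $a\in\mathcal S_i$, with $\delta_i=\infty$ if there is none. With $\mathrm{kl}$ the Bernoulli relative entropy, put
$$g_i=\begin{cases}\Delta_i&\text{if }\Delta_i>0,\\ \delta_i&\text{if }\Delta_i=0,\end{cases}\qquad\qquad C_{\rm LR}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i^\star,\mu^\star)}.$$

## 3 Preliminary

We now state the two requirements on an algorithm and show what it costs to meet both.

### 3.1 Replication-proofness and robustness

**Definition 3 (Replication-proofness [1]).** An algorithm is replication-proof if, for all horizons and original arms, every agent has a dominant strategy in which no original arm appears twice.

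Let $\rho_i$ be the fraction of entries of $\mathcal S_i$ with mean $\mu_i^\star$. For $c\in(0,1]$, an instance is *$c$-regular* if $\rho_i\ge c$ for all $i$. This is the replicator assumption of [1], with equality allowed.

**Definition 4 (Robustness).** Let $\alpha\in[0,1)$. An algorithm is *$(c,\alpha)$-robust* if its regret is at most $T^{o(1)}$ on each truthful instance and at most $T^{\alpha+o(1)}$ on each $c$-regular instance. It is *uniformly $c$-robust* if, for each choice of original arms, the supremum of its regret over all $c$-regular registrations is at most $T^{o(1)}$.

### 3.2 The price of robustness

Suppose that a suboptimal agent registers many copies of one arm. A robust algorithm must rule out that some $c$-fraction of these entries is superior, and this takes $1/c$ times the usual number of pulls. A replication-proof algorithm must then give at least as many pulls to the agent when it registers a single copy.

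**Theorem 1.** *Consider a replication-proof algorithm and an instance with all means in $(0,1)$.*

*(a) If the algorithm is $(c,\alpha)$-robust and the instance is truthful, then*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}(T)}{\ln T}\ge\max\Big\{1,\frac{1-\alpha}{c}\Big\}\,C_{\rm LR}.$$

*(b) Let the algorithm be $(c,0)$-robust with $c\le1/2$, and let all means lie in $[1/4,3/4]$. Suppose that suboptimal agents are truthful, and that each optimal agent registers one best arm and $\lfloor1/c\rfloor-1$ copies of a worse arm. Then the same limit inferior is at least $\frac1{16c}\sum_i 1/g_i$.*

*(c) If the algorithm is uniformly $c$-robust with $c<1$ and the instance is truthful, then the limit inferior is at least*
$$\sum_{i:\Delta_i>0}\frac{\Delta_i}{\psi_c(\mathrm{kl}(\mu_i^\star,\mu^\star))},\qquad \psi_c(x)=-\ln(1-c+ce^{-x}).$$

The factor in (a) is due entirely to incentives. Without Definition 3, the principal could run KL-UCB whenever all lists have length one, and pay $(1+o(1))C_{\rm LR}\ln T$.

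There is also a finite-time version. Let $W_{\rm eq}$ and $W_c$ be the suprema of $\mathrm{Regret}(T)$ over truthful instances and over $c$-regular instances with $n$ agents, respectively.

**Theorem 2.** *Let $n\ge2$ and $0<W\le T/64$. Every replication-proof algorithm with $W_c\le W$ satisfies*
$$W_{\rm eq}\ge\frac{(n-1)T}{256\,c\,W}.$$
*Consequently, every replication-proof algorithm has $W_c\ge\min\{T/64,\ \frac1{16}\sqrt{(n-1)T/c}\}$.*

## 4 Main result

Both of our algorithms give each agent the same number of *slots*, whatever the length of its list. A slot holds one registered entry. Slots keep separate statistics even when they hold the same entry. An index based on no pulls equals $+\infty$, and ties are broken in a fixed order.

### 4.1 Slotted KL-UCB

The first algorithm attains the constant in Theorem 1(a). Set
$$\kappa=\max\Big\{1,\frac{1-\alpha}c\Big\},\quad m=\lceil\sqrt{\ln T}\,\rceil,\quad d=\max\{1,cm-\sqrt m\},\quad f=\frac{c\kappa\ln T}{d}+\ln\ln T.$$
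For $T<3$, use the values at $T=3$.

> **Algorithm 1: Slotted KL-UCB$(c,\alpha)$**
>
> 1. Give each agent $m$ slots, and fill them by going through its list cyclically.
> 2. In each round, pull the slot with the largest index
> $$U=\max\{u\in[\hat\mu,1]:k\,\mathrm{kl}(\hat\mu,u)\le f\},$$
> where $k$ and $\hat\mu$ are the slot's number of pulls and empirical mean.

**Theorem 3.** *Slotted KL-UCB is replication-proof, and truthful registration is dominant.*

**Theorem 4.** *Slotted KL-UCB is $(c,\alpha)$-robust. For $\alpha=0$, its regret is $O(\ln T)$ on every $c$-regular instance. On every truthful instance with means in $(0,1)$,*
$$\lim_{T\to\infty}\frac{\mathrm{Regret}(T)}{\ln T}=\max\Big\{1,\frac{1-\alpha}{c}\Big\}\,C_{\rm LR}.$$

Thus robustness is free at equilibrium exactly when $\alpha\ge1-c$.

Theorem 4 keeps the lists fixed as $T$ grows, whereas the bounds for RH-UCB hold for lists of any length. This restriction is unavoidable at the exact constant. For $c<1$ and $x>0$ we have $\psi_c(x)<cx$, so by Theorem 1(c) uniform robustness costs strictly more than the factor $1/c$. The next algorithm is uniformly robust.

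### 4.2 Hierarchical Credit Greedy

HCG has parameters $c\in(0,1]$ and $H\ge1$. Let $R$ be the least positive integer with $R2^R\ge H$. For this algorithm, set
$$m=\lceil 200R/c\rceil,\qquad h_r=2^r,\qquad \ell_r=mh_r^2 .$$
Since $H\le R2^R\le4H$ and $R\le1+\log_2H$, we have
$$m\le\frac{201(1+\log_2H)}c,\qquad \frac{200H}{c}\le m2^R\le\frac{804H}{c}.\tag{1}$$
Each agent passes through stages $1,\dots,R$ on its own clock. Stage $r<R$ lasts for $\ell_r$ pulls of that agent, and stage $R$ never ends.

> **Algorithm 2: HCG$(c,H)$**
>
> For each agent $i$, fill $m$ slots by independent uniform draws from $\mathcal S_i$, and make them all active. Let $N_i$, $X_i$ and $r_i$ be the agent's total pulls, total reward and current stage. Let $k_a$ and $x_a$ be the pulls and reward of slot $a$ in its owner's current stage. In each round:
>
> 1. **Phase 1 (agent selection).** Choose the agent $i$ maximizing $(X_i+5mh_{r_i})/N_i$. Write $r=r_i$.
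> 2. **Phase 2 (arm selection).** Pull the active slot $a$ of agent $i$ maximizing $(x_a+h_r)/k_a$. Update the statistics.
> 3. **Pruning.** If stage $r$ of agent $i$ has just ended, call a set $E$ of its active slots *removable* if
> $$k_a\le\frac{h_r^2}{8}\sqrt{|E|/m}\qquad\text{for all }a\in E.$$
> Deactivate the union of all removable sets, reset the agent's slot statistics, and increase $r_i$ by one.

A union of removable sets is removable, and it can be found by sorting the counts. Some slot has $k_a\ge h_r^2$ at the end of the stage, so an active slot always remains.

The idea behind the design is as follows. Under the credit $h_r$, a slot can fall only about $h_r$ behind the level of the competing indices before it stops being pulled. A slot holding a best arm has its index drop $z$ below its mean with probability at most $e^{-8h_rz}$. These probabilities multiply over the roughly $cm$ such slots. The agent's *total* reward therefore concentrates sharply, and Phase 1 can use a much smaller bonus than RH-UCB does.

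Pruning stops inferior slots from spending a new credit in every stage. Its threshold is lenient only when many slots are removed together. At most $m$ slots are ever removed, so the total risk to the best slots does not grow with the number of stages.

**Theorem 5.** *HCG is replication-proof. More strongly, fix any $\mathcal S_{-i}$ and any $\mathcal S_i$. There is a coupling under which the cumulative revenue of agent $i$ is, after every round, at least as large when it is truthful as when it registers $\mathcal S_i$.*

By summation by parts, this covers all non-increasing nonnegative discount sequences and all non-decreasing utility functions, as in the generalized model of [1].

**Theorem 6.** *If every optimal agent has $\rho_i\ge c$, then HCG$(c,H)$ satisfies, for all $T$,*
$$\mathrm{Regret}(T)\le\Big(1000\,m+\frac{T}{H^2}\Big)\sum_{i=1}^n\frac1{g_i}.$$

**Theorem 7.** *If some optimal agent has $\rho_i\ge\rho\ge c$, then HCG$(c,H)$ satisfies, for all $T$,*
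$$\mathrm{Regret}(T)\le\min\Big\{\frac{4021\,nH}{c},\ 21\sqrt{nmT}\Big\}+\frac{cT}{\rho H}.$$

Neither theorem assumes anything about the lists of suboptimal agents. We have not optimized the constants. One choice of $H$ gives both rates, and so improves Theorems 5 and 6 of [1] together.

**Corollary 1.** *There is a universal constant $C$ such that, with $H=\max\{1,\sqrt{cT/n}\}$, every $c$-regular instance satisfies*
$$\mathrm{Regret}(T)\le C\min\Big\{\sqrt{\frac{nT}{c}},\ \ \frac{\ln T+n}{c}\sum_{i=1}^n\frac1{g_i}\Big\}.$$
*Moreover, if $\sqrt{nT/c}\le W\le\min\{T,\sqrt{nT}/c\}$, then $H=T/W$ gives $W_c\le CW$ and $W_{\rm eq}\le CnT/(cW)$.*

For $n\ge2$, Theorem 2 shows that the worst-case rate $\min\{T,\sqrt{nT/c}\}$ and the trade-off are optimal up to universal constants. For $c\le1/2$, Theorem 1(b) shows the same for the coefficient of $\ln T$, as a function of $c$ and the gaps. If only the problem-dependent bound matters, $H=\sqrt T$ removes the additive $n$.

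## 5 Conclusion

Replication-proofness is compatible with logarithmic and minimax-optimal regret in the presence of replicators. Its cost appears at equilibrium, where a truthful agent must receive as much exploration as it could force by copying. We determined this cost exactly for fixed instances, and up to universal constants in the worst case.

# Appendices

## A Open problems and future directions

**The constant under uniform robustness.** Theorems 1(c) and 6 bound the best equilibrium constant of a uniformly robust algorithm from both sides. We do not determine its exact value.

**Unknown horizon.** The worst-case bound in Appendix D loses a logarithmic factor. We do not know how much of this loss is necessary.

## B Preliminaries to The Analysis

In the regret proofs, $N_i$, $N_a$ and $N_K$ count the pulls up to round $T$ of an agent, an entry and a set of entries, respectively.

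### B.1 Standard inequalities

Let $x(k)$ be the partial sums of i.i.d. Bernoulli$(q)$ variables. By Hoeffding's lemma, $\exp(\theta(kq-x(k))-k\theta^2/8)$ is a supermartingale. Ville's inequality, with $\theta=8z$ and with $\theta=4h/L$, gives for $h,z,L>0$
$$\mathbb P[\exists k:\ kq-x(k)\ge h+kz]\le e^{-8hz},\tag{2}$$
$$\mathbb P[\exists k\le L:\ kq-x(k)\ge h]\le e^{-2h^2/L}.\tag{3}$$

For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal E$, data processing and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\max\Big\{\mathbb P[\mathcal E]\ln\frac1{\mathbb P'[\mathcal E]}-\ln2,\ \ 2(\mathbb P[\mathcal E]-\mathbb P'[\mathcal E])^2\Big\}.\tag{4}$$
Suppose that $\mathbb P,\mathbb P'$ are the laws of the history of one algorithm on two instances with equal list lengths and with means $\mu,\mu'$. The divergence decomposition [15] states that
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_a\mathbb E[N_a]\,\mathrm{kl}(\mu(a),\mu'(a)).\tag{5}$$

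### B.2 Monotonicity of index rules

**Lemma 1.** *Finitely many players $j$ have fixed sequences $I_j(0),I_j(1),\dots$. In each round, the player with the largest value $I_j(\text{number of its past selections})$ is selected, with ties going to the smallest $j$. Raise the sequences of the players in a set $J$ termwise, and keep the others. Then, for every $t$, the number of the first $t$ rounds given to $J$ does not decrease.*

*Proof.* Order the keys $(I_j(l),-j)$ lexicographically, and let $M_j(k)$ be the least key of $j$ over $l<k$. Suppose that in the first $t$ rounds $j$ is selected at least $k\ge1$ times, and $j'\ne j$ fewer than $k'$ times. In some round, $j$ was selected with key $M_j(k)$. The key of $j'$ in that round was smaller, and it was at least $M_{j'}(k')$. Hence $M_j(k)>M_{j'}(k')$.

If the lemma fails, some $j\in J$ has $k$ selections before the change and fewer after it. Also, some $j'\notin J$ has $k'$ selections after the change and fewer before it. Writing $\widetilde M$ for the values after the change, we get the contradiction
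$$M_j(k)>M_{j'}(k')=\widetilde M_{j'}(k')>\widetilde M_j(k)\ge M_j(k).\qquad\square$$

### B.3 Lemmas for the lower bounds

**Lemma 2.** *Fix a replication-proof algorithm, $T$, $\mathcal S_{-i}$ and $p>0$. For every $M$, the value of $\mathbb E[N_i]$ when agent $i$ registers one entry of mean $p$ is at least its value when the agent registers $M$ such entries.*

*Proof.* The law of the run depends only on the means of the registered entries. We may therefore suppose that $\mathcal O_i$ consists of one arm of mean $p$. The single copy is then the only strategy without replication, so it is dominant. In both cases the utility is $p\,\mathbb E[N_i]$. $\square$

**Lemma 3.** *Consider a $(c,\alpha)$-robust algorithm and a $c$-regular instance with $\mu^\star<1$. Suppose that a list of length $M$ contains a set $K_0$ of at least $k=\lceil cM\rceil$ entries, all of mean $p\in(0,\mu^\star)$. Then*
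$$\liminf_{T\to\infty}\frac{\mathbb E[N_{K_0}]}{\ln T}\ge\frac{|K_0|}{k}\cdot\frac{1-\alpha}{\mathrm{kl}(p,\mu^\star)}.$$
*If the instance is truthful, $1-\alpha$ can be replaced by $1$.*

*Proof.* Fix $q\in(\mu^\star,1)$ and $K\subseteq K_0$ with $|K|=k$. Give the owner of the list a new original arm of mean $q$, and replace the entries in $K$ by copies of it. The new instance is $c$-regular. Let $\mathbb P'$ be its law, and let $\mathcal E=\{N_K<T/2\}$.

Under $\mathbb P$, each pull in $K$ costs $\mu^\star-p$. Under $\mathbb P'$, each pull outside $K$ costs at least $q-\mu^\star$. Markov's inequality gives $\mathbb P[\mathcal E]\to1$ and $\mathbb P'[\mathcal E]\le T^{\alpha-1+o(1)}$. By (4) and (5),
$$\mathbb E[N_K]\,\mathrm{kl}(p,q)\ge(1-\alpha-o(1))\ln T.$$
Average over the finitely many sets $K$, and let $q\downarrow\mu^\star$. If the first instance is truthful, so is the second, and the argument applies with $\alpha=0$. $\square$

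## C Proof of Main Results

### C.1 Proof of Theorem 1

Let $i$ be a truthful suboptimal agent in a $c$-regular instance. Replace its list by $M$ copies of its arm, and apply Lemma 3 to the whole list. Lemma 2 transfers the bound to the original instance. Since $M/\lceil cM\rceil\to1/c$ as $M\to\infty$,
$$\liminf_{T\to\infty}\frac{\mathbb E[N_i]}{\ln T}\ge\frac{1-\alpha}{c\,\mathrm{kl}(\mu_i^\star,\mu^\star)}.\tag{6}$$

**Part (a).** Combine (6) with the last sentence of Lemma 3, multiply by $\Delta_i$, and sum over $i$.

**Part (b).** On $[1/4,3/4]$ we have $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le16(p-q)^2/3$. By (6), each suboptimal agent contributes at least $3/(16c\Delta_i)$.

For an optimal agent, apply Lemma 3 with $M=\lfloor1/c\rfloor$ and $k=1$ to its $M-1\ge1/(3c)$ inferior entries. The agent contributes at least $1/(16c\delta_i)$.

**Part (c).** Fix a suboptimal agent $i$, and put $p=\mu_i^\star$. Fix $q\in(\mu^\star,1)$ and $c'\in(c,1)$. Let $M=\lceil\ln T/(c'-c)^2\rceil$ and $D=\mathrm{kl}(p,q)$.

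Under $\mathbb P$, agent $i$ registers $M$ entries of mean $p$. Under $\mathbb P'$, it has original arms of means $p$ and $q$, and each of its $M$ entries independently has mean $q$ with probability $c'$. By Hoeffding's inequality, this random instance is $c$-regular with probability at least $1-1/T$.

For $\mathcal E=\{N_i<T/2\}$, uniform robustness gives $\mathbb P[\mathcal E]\to1$ and $\mathbb P'[\mathcal E]\le T^{-1+o(1)}$. Hence $\mathrm{KL}(\mathbb P,\mathbb P')\ge(1-o(1))\ln T$ by (4).

Let $L_a$ be the log-likelihood ratio of $p$ against $q$ for the observed rewards of entry $a$. Then $\mathbb E[L_a]=D\,\mathbb E[N_a]$, and
$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{a\in\mathcal S_i}(1-c'+c'e^{-L_a}),\qquad \mathrm{KL}(\mathbb P,\mathbb P')=\sum_{a\in\mathcal S_i}\mathbb E[\psi_{c'}(L_a)].$$
The function $\psi_{c'}$ is concave and vanishes at $0$. Its tangent $\beta_0+\beta_1x$ at $D$ therefore has $\beta_0\ge0$. It follows that $\psi_{c'}(L_a)\le\beta_0N_a+\beta_1L_a$, where both sides vanish if $N_a=0$. Taking expectations,
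$$\mathrm{KL}(\mathbb P,\mathbb P')\le\psi_{c'}(D)\,\mathbb E[N_i].$$
By Lemma 2, applied at each $T$, the resulting lower bound on $\mathbb E[N_i]$ also holds in the truthful instance. Let $T\to\infty$, then let $q\downarrow\mu^\star$ and $c'\downarrow c$. Multiply by $\Delta_i$ and sum. $\square$

### C.2 Proof of Theorem 2

Put $\Delta=8W/T\le1/8$. Take the truthful instance in which agent $1$ has mean $1/2+\Delta$ and all other agents have mean $1/2$. Fix $i\ge2$.

Let $\mathbb P$ be the law when agent $i$ instead registers $M$ copies. Let $\mathbb P'$ be the law when, in addition, a set $K$ of $\lceil cM\rceil$ of these entries is raised to mean $1/2+2\Delta$. Both instances are $c$-regular, so
$$\Delta\,\mathbb E[N_i]\le W,\qquad \Delta\,\mathbb E'[T-N_i]\le W.$$
For $\mathcal E=\{N_i<T/2\}$, Markov's inequality gives $\mathbb P[\mathcal E]\ge3/4$ and $\mathbb P'[\mathcal E]\le1/4$. Also,
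$$\mathrm{kl}(\tfrac12,\tfrac12+2\Delta)=-\tfrac12\ln(1-16\Delta^2)\le16\Delta^2.$$
Thus (4) and (5) yield $\mathbb E[N_K]\ge1/(32\Delta^2)$.

Average over $K$, apply Lemma 2, and let $M\to\infty$. In the truthful instance, every agent $i\ge2$ receives at least $1/(32c\Delta^2)$ pulls in expectation. Therefore
$$W_{\rm eq}\ge\frac{n-1}{32c\Delta}=\frac{(n-1)T}{256cW}.$$
If $W_c<T/64$, let $W\downarrow W_c$ and use $W_c\ge W_{\rm eq}$ to obtain the last assertion. $\square$

### C.3 Proof of Theorem 3

Let the $k$-th pull of slot $a$ return $\mathbf 1\{V_{a,k}\le\mu(a)\}$, where the $V_{a,k}$ are independent and uniform on $(0,1)$. If agent $i$ switches from $\mathcal S_i$ to truthful registration, the reward sequences of its slots increase termwise. All other sequences stay the same.

For fixed $k$, the index is non-decreasing in $\hat\mu$. Indeed, if $\hat\mu\le\hat\mu'$ and $U$ is the index at $\hat\mu$, then either $U\le\hat\mu'$ or $\mathrm{kl}(\hat\mu',U)\le\mathrm{kl}(\hat\mu,U)$.

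By Lemma 1, with slots as players, $N_i$ does not decrease. The utility is always at most $\mu_i^\star\,\mathbb E[N_i]$, with equality for a truthful agent. $\square$

### C.4 Proof of Theorem 4

Fix a $c$-regular instance with at least one suboptimal entry; otherwise the regret is zero. Fix $\varepsilon>0$ smaller than half of every positive gap $\mu^\star-\mu(a)$. Generate the reward sequences of all slots in advance.

Say that a slot of mean $\mu^\star$ *fails* if its index after $k$ pulls is below $\mu^\star-\varepsilon$ for some $k$. For such a $k$, we have $\hat\mu<\mu^\star-\varepsilon$ and
$$\mathrm{kl}(\hat\mu,\mu^\star)\ge\mathrm{kl}(\hat\mu,\mu^\star-\varepsilon)+\mathrm{kl}(\mu^\star-\varepsilon,\mu^\star)>f/k+2\varepsilon^2.$$
The first inequality holds because $\mathrm{kl}(x,v)-\mathrm{kl}(x,u)$ is non-increasing in $x$ for $u\le v$. By the Chernoff bound, the slot fails with probability at most
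$$\sum_{k\ge1}e^{-f-2k\varepsilon^2}\le\frac{e^{-f}}{2\varepsilon^2}\le T^{-c\kappa/d}$$
for large $T$. Different slots fail independently.

An optimal agent $i$ has at least $c(m-|\mathcal S_i|)$ slots of mean $\mu^\star$, which is at least $d$ for large $T$. So all optimal slots fail with probability at most $T^{-c\kappa}\le T^{\alpha-1}$. In a truthful instance there are at least $m\ge d/c$ optimal slots for large $T$, and this probability is at most $T^{-\kappa}\le1/T$.

Suppose that some optimal slot does not fail. Then every pulled slot has index at least $\mu^\star-\varepsilon$. For a slot of mean $p<\mu^\star$ with $k\ge1$ past pulls, this requires $\hat\mu>p+\varepsilon$ or $k\,\mathrm{kl}(p+\varepsilon,\mu^\star-\varepsilon)\le f$. By Hoeffding's inequality, the expected number of its pulls on this event is at most
$$1+\frac1{2\varepsilon^2}+\frac{f}{\mathrm{kl}(p+\varepsilon,\mu^\star-\varepsilon)}.$$

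We have $m=o(\ln T)$ and $mf=(\kappa+o(1))\ln T$. Summing over slots gives $\mathrm{Regret}(T)\le T^\alpha+O(\ln T)$. On a truthful instance it gives
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T)}{\ln T}\le\kappa\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i^\star+\varepsilon,\mu^\star-\varepsilon)}.$$
This proves robustness. Let $\varepsilon\downarrow0$ and use Theorems 1(a) and 3 to obtain the limit. $\square$

### C.5 Proof of Theorem 5

Phase 2 and pruning use only the selected agent's own history. We can therefore generate for each agent an infinite *solo run*, in which it is selected in every round. HCG interleaves initial segments of these independent runs according to Phase 1.

Keep the solo runs of the other agents fixed. Let the $k$-th pull of agent $i$ return $\mathbf 1\{V_k\le\mu(a)\}$, where $a$ is the slot pulled and the $V_k$ are independent uniform variables. Use the same $V_k$ for both strategies.

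The truthful reward sequence is then termwise at least the sequence under $\mathcal S_i$. The stage is a deterministic function of the number of pulls, so the Phase 1 indices are ordered in the same way. By Lemma 1, with agents as players, the truthful agent has at least as many pulls after every round. Its cumulative revenue is therefore at least as large. $\square$

### C.6 Proof of Theorem 6

We first analyze the solo run of one agent $i$ with $\rho:=\rho_i\ge c$. Write $q=\mu_i^\star$, $\delta=\delta_i$ and
$$\Lambda=\rho m2^R\ge200H.$$
Call a slot *good* if its mean is $q$, and *bad* otherwise.

For each slot $a$ and stage $r$, generate an infinite reward sequence in advance, and denote its partial sums by $x_{a,r}(k)$. These sequences are independent given the slot means. The $m$ slots, each taken with its mean and its sequences, are i.i.d. Define
$$Z_r=\min_{a\text{ good and active in stage }r}\ \ \sup_{k\ge1}\Big(q-\frac{x_{a,r}(k)+h_r}{k}\Big)_+,$$
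with $Z_r=1$ if there is no such slot. Let $G_r$ be the event that at least $\rho m/2$ good slots are active in stage $r$. Note that $G_R\subseteq G_r$.

**Lemma 4.** *Every slot pulled in stage $r$ has index at least $q-Z_r$ when it is chosen. The first $j$ pulls of the stage earn at least $j(q-Z_r)-m(h_r+1)$. For $z>0$,*
$$\mathbb P[G_r\cap\{Z_r>z\}]\le e^{-4\rho mh_rz}.$$

*Proof.* The slot attaining $Z_r$ has index at least $q-Z_r$ throughout the stage. If there is no good active slot, then $q-Z_r\le0$. This proves the first claim.

Apply it at the latest pull of each active slot to get $x_a+h_r+1\ge k_a(q-Z_r)$. This inequality is trivial for $k_a\le1$. Summing over slots proves the second claim.

For the third, condition on the slot means and the earlier stages. By (2), each good active slot independently has its supremum above $z$ with probability at most $e^{-8h_rz}$. $\square$

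Next we show that pruning leaves many good slots.

**Lemma 5.** $\mathbb P[G_R^c]\le4^Re^{-\rho m/13}+Re^{-2m}$.

*Proof.* Let $\mathcal U$ be the event that each stage $r<R$ earns at most $\ell_rq+mh_r$. Every reward has conditional mean at most $q$. The Azuma–Hoeffding inequality gives $\mathbb P[\mathcal U^c]\le Re^{-2m}$.

Assume $\mathcal U$, fix $r<R$, and write $h=h_r\ge2$ and $\lambda=q+4/h\le3$. At some pull of stage $r$, the chosen index is at most $\lambda$. Otherwise, every active slot would end the stage with $x_a+h\ge(k_a-1)\lambda$. The stage would then earn at least
$$\ell_r\lambda-m(\lambda+h)\ge\ell_rq+3mh-3m>\ell_rq+mh,$$
contrary to $\mathcal U$.

Just before that pull, every active slot $a$ has a count $k\ge1$ with $x_{a,r}(k)+h\le kq+4k/h$. Let $e_r$ be the number of slots pruned after stage $r$. If $a$ is one of them, then $k\le h^2/8$, and in fact
$$k\le\frac{h_r^2}{8}\sqrt{e_r/m}\qquad\text{and}\qquad kq-x_{a,r}(k)\ge\frac{h_r}2.\tag{7}$$

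The numbers $e_r$ are random, so we take a union bound over rounded values. Let $\mathcal J$ be the set of vectors $\mathbf j=(j_1,\dots,j_{R-1})$ of positive integers with sum at most $2R$. Then $|\mathcal J|=\binom{2R}{R-1}\le4^R$. Call a slot *$\mathbf j$-safe* if it is good and
$$kq-x_{a,r}(k)<h_r/2\qquad\text{for all }r<R\text{ and all }k\le\frac{h_r^2}{8}\sqrt{j_r/R}.$$
Since $\sum_re_r\le m$, the vector with $j_r=\lfloor Re_r/m\rfloor+1$ lies in $\mathcal J$. By (7), on $\mathcal U$ no slot that is safe for this vector is ever pruned.

Now fix $\mathbf j\in\mathcal J$. By (3) and the inequality $e^{-y}\le y^{-2}$, a good slot fails to be $\mathbf j$-safe with probability at most
$$\sum_{r<R}\exp\big(-4\sqrt{R/j_r}\big)\le\sum_{r<R}\frac{j_r}{16R}\le\frac18.$$
Safety depends only on the slot's own mean and sequences. Hence the slots are independently $\mathbf j$-safe, each with probability at least $7\rho/8$. By the multiplicative Chernoff bound, fewer than $\rho m/2$ are safe with probability at most
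$$\exp\Big(-\frac12\Big(\frac37\Big)^2\frac{7\rho m}8\Big)\le e^{-\rho m/13}.$$
A union bound over $\mathcal J$ finishes the proof. $\square$

Define the failure event and the overall deviation by
$$F=G_R^c\cup\bigcup_{r<R}\{Z_r>1/h_r\},\qquad Z=\begin{cases}1&\text{on }F,\\ Z_R&\text{otherwise.}\end{cases}$$

**Lemma 6.** *The agent's Phase 1 index is always at least $q-Z$. Moreover,*
$$\mathbb E[Z]\le\frac1\Lambda,\qquad \mathbb E[(Z-z)_+]\le\frac{2}{\Lambda^2z}\quad\text{for }0<z\le1.$$

*Proof.* The first claim is trivial on $F$. Off $F$, we have $\ell_sZ_s\le mh_s$ for $s<R$. Suppose that the agent is in stage $r$, with $N$ pulls and total reward $X$. Lemma 4 gives
$$Nq-X\le\sum_{s\le r}\big(m(h_s+1)+mh_s\big)+NZ\le5mh_r+NZ,$$
which is the first claim.

Put $y=\rho m\ge200R$. By Lemmas 4 and 5,
$$\mathbb P[F]\le4^Re^{-y/13}+Re^{-2y}+Re^{-4y}\le2\cdot4^Re^{-y/13}.$$
Since $1/13-(\ln16)/200>1/16$ and $y\ge200$,
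$$\Lambda^2\,\mathbb P[F]\le2y^216^Re^{-y/13}\le2y^2e^{-y/16}\le1.$$
Integrating the tail bound of Lemma 4 for $r=R$ now gives, for $z\ge0$,
$$\mathbb E[(Z-z)_+]\le\Lambda^{-2}+\frac{e^{-4\Lambda z}}{4\Lambda}.$$
Take $z=0$ for the first moment bound. Use $e^{-x}\le1/x$ for the second. $\square$

The last lemma bounds the regret incurred inside one agent.

**Lemma 7.** *Let $Q$ be the sum of $q-\mu(a)$ over the first $T$ pulls of the solo run. Then*
$$\mathbb E[Q]\le\frac{1000m+32T/\Lambda^2}{\delta}.$$

*Proof.* We may assume $\delta\le1$, since otherwise $Q=0$. For a bad slot $a$, let $\gamma_a=q-\mu(a)\ge\delta$ and
$$\tau_{a,r}=\min\{k\ge1:\ k(q-\gamma_a/2)-x_{a,r}(k)>h_r\}.$$
The random walk in this definition has drift $\gamma_a/2$ and steps at most $1$. Given the slot means, Wald's identity yields
$$\gamma_a\,\mathbb E[\tau_{a,r}]\le2(h_r+1)\le3h_r.\tag{8}$$

*Step 1: a pathwise bound.* If $Z_r\le\gamma_a/2$, Lemma 4 shows that slot $a$ is pulled at most $\tau_{a,r}$ times in stage $r$. Each pull of any other bad slot costs at most $2Z_r\mathbf 1\{Z_r>\delta/2\}$.

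Off $F$, pulls of the second kind cost at most $\sum_r2mh_r\mathbf 1\{h_r<2/\delta\}\le8m/\delta$ in the stages before $R$. In stage $R$ they cost at most $4T(Z-\delta/4)_+$. On $F$, this last quantity is at least $T\ge Q$.

Let $B_r$ be the set of bad slots active in stage $r$. Let $D_1$ be the sure event, and let $D_r=\{Z_{r-1}\le1/h_{r-1}\}$ for $r\ge2$. Since $F^c\subseteq D_r$, in all cases
$$Q\le\sum_{r=1}^R\mathbf 1_{D_r}\sum_{a\in B_r}\gamma_a\tau_{a,r}+\frac{8m}\delta+4T(Z-\delta/4)_+.\tag{9}$$

*Step 2: few bad slots survive.* With $b=82/\delta$, we claim that
$$\mathbb E\big[\mathbf 1_{D_r}|B_r|\big]\le m\min\{1,(b/h_r)^2\}.\tag{10}$$
Only the case $h_r>b$ needs proof, and then $r\ge2$. Put $h=h_{r-1}$, $w=\delta h>41$ and $k_0=\lceil4h/\delta\rceil\le5h/\delta$. On $D_r$ we have $Z_{r-1}\le\delta/2$, so each bad slot is pulled at most $\tau_{a,r-1}$ times in stage $r-1$.

If $\tau_{a,r-1}>k_0$, then
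$$x_{a,r-1}(k_0)-k_0\mu(a)\ge k_0\gamma_a/2-h\ge k_0\delta/4.$$
By Hoeffding's inequality, this has probability at most $e^{-w/2}\le4/w^2$. So in expectation at most $4m/w^2$ bad slots have $\tau_{a,r-1}>k_0$.

Let $s$ be the number of slots that survive the pruning after stage $r-1$ with at most $k_0$ pulls in that stage. If $s\ge1$, these slots do not form a removable set. Hence $k_0>(h^2/8)\sqrt{s/m}$, which gives $s\le1600m/w^2$. The two contributions sum to at most $m(41/w)^2=m(b/h_r)^2$, proving (10).

*Step 3: summation.* Both $D_r$ and $B_r$ are determined by the slot means and the sequences of earlier stages. By (8) and (10), the first term of (9) has expectation at most
$$3m\sum_rh_r\min\{1,(b/h_r)^2\}\le3m(2b+2b)=\frac{984m}\delta.$$
By Lemma 6, the last term has expectation at most $32T/(\Lambda^2\delta)$. $\square$

We now return to the run with all agents. Let $X_i$ be the total reward of agent $i$ up to round $T$. The regret from its entries is $\mathrm{Reg}_i=\mathbb E[N_i\mu^\star-X_i]$.

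If $i$ is optimal, its pulls are among the first $T$ pulls of its solo run. Lemma 7 and $\Lambda\ge200H$ then give $\mathrm{Reg}_i\le(1000m+T/H^2)/\delta_i$.

To treat the other agents, fix one optimal agent with $\rho_i\ge c$, and let $Z$ and $\Lambda$ refer to it. By Lemma 6, every selected agent has index at least $\mu^\star-Z$. Let $r$ be the stage of the last pull of an arbitrary agent $i$, with $r=1$ if there is none. The index at that pull gives
$$N_i\mu^\star-X_i\le1+5mh_r+N_iZ,$$
and this is trivial for $N_i\le1$. If $r=1$, then $5mh_r=10m$. If $r\ge2$, then $N_i\ge\ell_{r-1}=mh_r^2/4$. Therefore
$$N_i\mu^\star-X_i\le1+\min\big\{5m2^R,\ 10m+10\sqrt{mN_i}\big\}+N_iZ.\tag{11}$$

For a suboptimal agent, use
$$10\sqrt{mN_i}\le\frac{N_i\Delta_i}4+\frac{100m}{\Delta_i},\qquad N_iZ\le\frac{N_i\Delta_i}4+T(Z-\Delta_i/4)_+.$$
Since $\Delta_i\,\mathbb E[N_i]\le\mathrm{Reg}_i$, taking expectations in (11) and applying Lemma 6 gives
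$$\mathrm{Reg}_i\le\frac12\mathrm{Reg}_i+\frac{111m+8T/\Lambda^2}{\Delta_i}.$$
Thus $\mathrm{Reg}_i\le(222m+T/H^2)/\Delta_i$. Summing over all agents proves Theorem 6. $\square$

### C.7 Proof of Theorem 7 and Corollary 1

Inequality (11) needs only one optimal agent with $\rho_i\ge c$. Take the agent in the statement of Theorem 7, for which $\Lambda\ge\rho H/c$ by (1). Sum (11) over all agents. The identity $\sum_iN_i=T$, the Cauchy–Schwarz inequality and Lemma 6 give
$$\mathrm{Regret}(T)\le\min\big\{n+5nm2^R,\ 11nm+10\sqrt{nmT}\big\}+\frac{cT}{\rho H}.$$
By (1), the first entry of the minimum is at most $4021nH/c$. If $nm\le T$, the second is at most $21\sqrt{nmT}$. If $nm>T$, then $\mathrm{Regret}(T)\le T\le\sqrt{nmT}$ in any case. This proves Theorem 7.

For the corollary, let $H=\max\{1,\sqrt{cT/n}\}$. Then $T/H^2\le n/c$, so Theorem 6 and (1) give the problem-dependent bound. If $cT\ge n$, Theorem 7 with $\rho=c$ gives regret at most $4022\sqrt{nT/c}$. Otherwise, $T\le\sqrt{nT/c}$.

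Finally, let $H=T/W$. Theorem 7 with $\rho=c$ and with $\rho=1$ gives
$$W_c\le\frac{4021nT}{cW}+W,\qquad W_{\rm eq}\le\frac{4021nT}{cW}+cW.$$
In the stated range of $W$, we have $cW\le nT/(cW)\le W$. $\square$

## D Prior-free Hierarchical Credit Greedy and its regret analysis

The prior-free algorithm of [1] knows neither $c$ nor $T$. For fixed $n$ and $c$, its problem-dependent regret is $O(T^{1/2}\ln^{3/2}T)$ and its problem-independent regret is $O(T^{3/4}\ln^{3/2}T)$. Standard restarts of HCG improve both rates.

Fix a non-decreasing function $\varphi\ge1$ with $\varphi(t)\to\infty$. Divide time into consecutive epochs $j=0,1,\dots$ of lengths $T_j=2^{2^j}$, and let $t_j$ be the first round of epoch $j$. In epoch $j$, run a fresh copy of HCG$(1/\varphi(t_j),T_j)$.

**Theorem 8.** *This algorithm is replication-proof. For every $c$ there is a number $\tau$, depending only on $c$ and $\varphi$, such that all $c$-regular instances and all $T\ge2$ satisfy*
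$$\mathrm{Regret}(T)\le\tau+C\min\Big\{\varphi(T)\ln T\sum_i\frac1{g_i},\ \sqrt{nT\varphi(T)\ln T}\Big\},$$
*where $C$ is universal. Conversely, suppose that a replication-proof algorithm is $(c,0)$-robust for every $c>0$. Then $\mathrm{Regret}(T)/\ln T\to\infty$ on every truthful instance that has means in $(0,1)$ and a suboptimal agent.*

*Proof.* The epoch boundaries are deterministic, and no statistics are carried between epochs. Applying the coupling of Theorem 5 in each epoch proves replication-proofness.

Only finitely many epochs have $\varphi(t_j)<1/c$. Let $\tau$ be their total length. Consider any other epoch that begins by round $T$. It satisfies $2^j\le2\log_2T$, and by (1) it uses $m_j\le402\,\varphi(T)2^j$ slots per agent. At most $\min\{T,T_j\}$ of its rounds are played. By Theorems 6 and 7, its regret is at most
$$\min\Big\{(1000m_j+1)\sum_i\frac1{g_i},\ \ 21\sqrt{nm_jT}+1\Big\}.$$
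Summing the two geometric series over $j$ gives the bound.

The converse follows from Theorem 1(a) by letting $c\downarrow0$. $\square$
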